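\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PL}{\ensuremath{\mathcal{PL}}}
\newcommand{\ALCHI}{\ensuremath{\mathcal{ALCHI}}}
\newcommand{\SRIQ}{\ensuremath{\mathcal{SRIQ}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\coNP}{\mathsf{coNP}}

\title{Convexity Is Undecidable for Policy Vocabularies with Shared Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

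\begin{document}
\maketitle

\begin{abstract}
The policy language \PL\ reduces GDPR compliance checking to subsumption,
and imports its terms from an external vocabulary. When policies and
vocabulary share only concept names, the key to efficient reasoning is
convexity, which finitely many subsumption tests decide. This paper shows
that no test exists once roles are shared. Convexity is $\Pi^0_1$-complete
for OWL2~QL ontologies extended with a single union, with some roles kept
private, and for \ALCHI\ ontologies of depth two, with all symbols shared.
In both cases no algorithm separates the convex, polynomial-time
vocabularies from the non-convex, $\coNP$-hard ones.
Knowing that a vocabulary is convex does not help. For convex, fully shared
\ALCHI\ vocabularies, the existence of a compilation into Horn-\SRIQ\ is
$\Sigma^0_2$-complete, and the size of compilations has no computable
bound. Their tractability is $\Sigma^0_2$-complete too, unless $\PT=\PS$.
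All these results use inverse roles in the role inclusions of the
vocabulary, while the policies use none.
\end{abstract}

\section{Introduction}

An organization that processes personal data under the GDPR has to check
its activities against the consent of the data subjects, often at a very
high rate. Bonatti, Ioffredo, Petrova, Sauro and Siahaan \cite{BIPSS}
encode activities and consent as concepts of a small description logic,
\PL, so that each check becomes a subsumption test. The terms that occur in
policies come from a vocabulary, which is written by a third party and
changes rarely. It is desirable to restrict its authors as little as
possible. So the central question is which vocabularies can be imported
without losing efficiency.

The answer of \cite{BIPSS} covers vocabularies that share only concept
names with the policies, and it revolves around \emph{convexity}: an
entailed union should have an entailed member. Horn-\SRIQ\ vocabularies are
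convex, and support polynomial reasoning modulo oracle calls, if each
simple policy has boundedly many intervals. Non-convex vocabularies with
the disjoint model union property lead to $\coNP$-hardness. In that setting
convexity concerns finitely many inclusions between concept names, so it
can be tested before a vocabulary is adopted. What happens to reasoning and
to the compilation of vocabularies when roles are shared is left open in
\cite{BIPSS}.

One would hope for a refined criterion, again checkable in advance. We
prove that there is none. After the preliminaries, the paper proceeds as
follows.
\begin{itemize}
\item Section~\ref{sec:lite} shows that convexity is undecidable for
  OWL2~QL ontologies with one additional union, when some roles are shared
  and the others are private. Such ontologies are one axiom away from the
  \textit{DL-lite} oracles of \cite{BIPSS}. In the same setting, and with
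  no union at all, it is undecidable whether adding an axiom to a
  vocabulary changes the outcome of some compliance check.
\item Section~\ref{sec:full} removes the private roles. Convexity is
  undecidable for \ALCHI\ ontologies of depth two whose symbols are all
  shared. The main tool is a construction that embeds an arbitrary $\PS$
  problem into a convex ontology, without making reasoning harder than
  that problem.
\item Section~\ref{sec:limits} studies fully shared \ALCHI\ vocabularies
  that are known to be convex. Compilability into Horn-\SRIQ\ is
  $\Sigma^0_2$-complete for them, and so is tractability if $\PT\neq\PS$.
  Hence neither property is characterized by decidable finite obstructions
  or certificates, and no other variant of convexity of that form can
  repair the criterion.
\end{itemize}
Section~\ref{sec:concl} lists the questions that remain open. Earlier work
is discussed next to the results it is related to, mostly in
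Section~\ref{sec:related}.

\section{Preliminaries on Policies and Vocabularies}

A \emph{role} is a role name $r$ or its inverse $r^-$. An \ALCHI\ ontology
is a finite set of role inclusions $R\sqsubseteq S$ and of inclusions
between concepts built from concept names and $\top,\bot$ with $\neg$,
$\sqcap$, $\sqcup$, $\exists R$ and $\forall R$. Its \emph{depth} is the
maximum nesting of quantifiers. We call $R$ a \emph{sub-role} of $S$ if the
role inclusions entail $R\sqsubseteq S$. For a word $w=r_1\cdots r_n$ of
role names, $\exists w.C$ abbreviates $\exists r_1\cdots\exists r_n.C$, and
a \emph{$w$-path} is a sequence $x_0,\dots,x_n$ with $r_i(x_{i-1},x_i)$ for
all $i$.

\subsection{Queries and properties of vocabularies}

Simple \PL\ concepts \cite{BIPSS} are given by the grammar
\[
  C ::= B \mid \bot \mid \exists f.[l,u] \mid \exists r.C \mid C\sqcap C ,
\]
where $B$ is a concept name, $f$ a concrete property and $r$ a role
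\emph{name}. We also allow $\top$; a concept name $B$ with the axiom
$\top\sqsubseteq B$ can always stand in for it. A \emph{query} is an
inclusion $C\sqsubseteq D$ between unions of simple concepts that is
\emph{interval safe}: each interval of $C$ is contained in, or disjoint
from, each interval of $D$. Without this condition, subsumption is
$\coNP$-hard for the empty ontology \cite{BIPSS}.

A \emph{vocabulary} is an ontology $\OO$ without concrete properties, some
of whose symbols may be declared \emph{private}. All other symbols are
\emph{shared}, and queries may use shared symbols only. If nothing is
private, then $\OO$ is \emph{fully shared}. The main knowledge base of
\cite{BIPSS} is empty throughout.

\begin{definition}
Let $\Sub(\OO)$ be the set of queries entailed by $\OO$. We call $\OO$
\begin{itemize}
\item \emph{convex} if, for all simple $C,D_1,\dots,D_n$ such that
  $C\sqsubseteq D_1\sqcup\dots\sqcup D_n$ is in $\Sub(\OO)$, some
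  $C\sqsubseteq D_i$ is in $\Sub(\OO)$;
\item \emph{tractable} if $\Sub(\OO)\in\PT$;
\item \emph{compilable} if some Horn-\SRIQ\ TBox, possibly with auxiliary
  symbols, agrees with $\OO$ on all queries built from the shared symbols
  of $\OO$.
\end{itemize}
\end{definition}

Intervals can be eliminated from a query $C\sqsubseteq D$. Replace each
constraint $I$ of $D$ with a fresh name $B_I$. In $C$, replace each empty
constraint with $\bot$, and every other $\exists f.[l,u]$ with the
conjunction of those $B_I$ where $I$ is a constraint on $f$ that contains
$[l,u]$. A countermodel of the old query yields one of the new query by
interpreting $B_I$ as $I$. Conversely, in a countermodel of the new query,
fix a match of the left-hand side and give $f$ just the value $u$ wherever
$\exists f.[l,u]$ is matched. By interval safety, $I$ then holds only
inside $B_I$. The same argument applies to each disjunct of $D$. So from
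now on queries have no intervals.

Entailment is decidable in \ALCHI\ and in \SRIQ\ \cite{HKS}. Therefore
convexity of \ALCHI\ vocabularies is a $\Pi^0_1$ property. Tractability and
compilability are $\Sigma^0_2$: they state that some clocked
polynomial-time machine, or some TBox, is correct on all queries.

\subsection{A sufficient condition for convexity}

For a simple concept $C$ without $\bot$, let $\I_C$ be its syntax tree,
viewed as an interpretation and closed under the role inclusions of $\OO$.
An element of a model of $\OO$ satisfies $C$ iff it is the image of the
root under a homomorphism from $\I_C$. All our vocabularies are entered
through a concept name $A$ and a role name $r_0$, in the following way.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be a set of simple concepts over shared symbols such that:
\begin{enumerate}
\item[(a)] $\OO\models A\sqsubseteq\exists r_0.D$ for all $D\in\Phi$;
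\item[(b)] each $\I_C$ is an induced substructure of a model $\J$ of $\OO$
  in which every shared edge leaving $\I_C$ is an $r_0$-edge from an
  $A$-node to an element that satisfies no simple shared concept outside
  $\Phi$.
\end{enumerate}
Then $\OO$ is convex, $\Sub(\OO)\in\PT^{\Phi}$, and $\Sub(\OO)$ depends
only on $\Phi$ and the role inclusions.
\end{lemma}

\begin{proof}
Unions on the left are treated one disjunct at a time, and disjuncts that
contain $\bot$ are trivial. So let $C$ be simple and without $\bot$, and
let $g$ be a homomorphism from $\I_C$ to a model $\I$ of $\OO$. By
induction, a simple concept that holds in $\J$ at a node $x$ of $\I_C$
holds in $\I$ at $g(x)$; the case of a witness outside $\I_C$ is covered by
(b) and (a). Hence a union follows from $C$ iff one of its members holds at
the root of $\I_C$ in $\J$, and then that member follows from $C$. To
decide this, evaluate the subconcepts bottom-up on $\I_C$, and additionally
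make $\exists r_0.D$ true at the $A$-nodes whenever $D\in\Phi$.
\end{proof}

\section{Sharing Roles with a Lightweight Vocabulary}\label{sec:lite}

If $\rho\sqsubseteq a$ and $\rho\sqsubseteq b^-$, then a policy can descend
along a $\rho$-edge with $a$ and climb back with $b$. Thus the tree
generated by an ontology works as a stack, as exploited in \cite{BKKPRZ}.
We build two such trees, whose comparison is undecidable. This adapts the
classical undecidability of inclusion between deterministic pushdown
languages (see, e.g., \cite{Friedman}) to devices that have no control
state besides the current node.

Let $T$ be a deterministic Turing machine. Its configurations are written
as words, possibly padded with blanks. Let $H$ be the set of two-track
words with top track $\alpha_1|\cdots\alpha_k|$ and bottom track
$\beta_1|\cdots\beta_k|$ such that:
\begin{itemize}
\item $\beta_i$ is the successor of the configuration $\alpha_i$, and has
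  the same length;
\item $\alpha_1$ is initial for the empty input, and $\beta_k$ is the only
  halting $\beta_i$;
\item the first separator $|$, and no other symbol, is \emph{marked}.
\end{itemize}
The language $H$ is regular and prefix-free. Write $\mu\sim\lambda$ if the
bottom of the symbol $\mu$ equals the top of the symbol $\lambda$. A
\emph{solution} is a word $h_1\cdots h_n\in H$ whose marked position
$\Delta$ is even and not divisible by $3$, and such that
$h_{i-\Delta}\sim h_i$ for $\Delta<i\le n$. The last condition says that
$\alpha_{j+1}=\beta_j$ for all $j<k$. The condition on $\Delta$ can be met
by padding. So $T$ halts iff there is a solution.

The \emph{letters} of this section are the role names $\#$,
$\lambda^{\downarrow}_t$ and $\lambda^{\uparrow}_t$, for all symbols
$\lambda$ and all $t\in\mathbb{Z}_3$. A \emph{sink} is a node that has, for
each letter $a$, an $a$-edge to a child that is a sink. The trees $\U_1$
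and $\U_2$ both contain the prefixes of the words in $H$ as nodes, with the
empty word as root. In both, a node $x$ with $|x|\equiv t\pmod 3$ has a
$\lambda^{\downarrow}_t$-edge to $x\lambda$, if that is a node.

In $\U_1$, a node $x=x'\lambda$ with $|x|\equiv t$ also has a
$\lambda^{\uparrow}_t$-edge to $x'$. Moreover each $h\in H$ has one more
child, joined to $h$ by $\#$-edges in both directions.

In $\U_2$, a node $x$ with $|x|\equiv t$ has the following further edges,
for all $\lambda$ and all $t'\neq t$:
\[
\begin{array}{c|l|l}
\text{letter} & \text{target if } x=x'\mu & \text{target if $x$ is the root}\\
\hline
\lambda^{\downarrow}_{t'},\ \lambda^{\uparrow}_{t} & \text{a sink} & \text{a sink}\\
\# & x' & \text{a sink}\\
\lambda^{\uparrow}_{t'} & x' \text{ if } \mu\sim\lambda, \text{ else a sink}
   & \text{none if $\lambda$ is marked, else a sink}
\end{array}
\]
Both trees are deterministic: a node has at most one successor per letter.
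Let $L_i$ be the set of words that label a path from the root of $\U_i$.
Note that $\#\in L_2\setminus L_1$.

\begin{lemma}\label{lem:trees}
$L_1\subseteq L_2$ iff $T$ does not halt.
\end{lemma}

\begin{proof}
Take a word of $L_1$ and follow it in both trees. Once $\U_2$ reaches a
sink it can read everything. As long as the path descends through prefixes,
the two trees are at the same node. If the first letter of a different kind
is some $\lambda^{\uparrow}_t$, then $\U_2$ reaches a sink.

Otherwise that letter is $\#$, and it is read at some $h=h_1\cdots h_n\in H$.
Let $\Delta$ be the number of consecutive letters $\#$. On them, $\U_2$
climbs $\Delta$ levels or reaches a sink. If the word goes on, then
$\Delta$ is even, $\U_1$ is back at $h$, and its next step is upwards. If
$3$ divides $\Delta$, this step takes $\U_2$ to a sink.

If $3$ does not divide $\Delta$, then the depths in the two trees differ
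modulo~$3$, and every descending step takes $\U_2$ to a sink. When $\U_1$
climbs from depth $i>\Delta$, the tree $\U_2$ climbs from depth $i-\Delta$
if $h_{i-\Delta}\sim h_i$, and reaches a sink otherwise. When $\U_1$ climbs
from depth $\Delta$, the tree $\U_2$ is at its root. It is stuck if
$h_\Delta$ is marked, and reaches a sink otherwise.

So $\U_2$ gets stuck only if $h$ is a solution. Conversely, if $h$ is a
solution with marked position $\Delta$, then it gets stuck on the path that
descends to $h$, reads $\#^\Delta$, and climbs to the root.
\end{proof}

The nodes of the two trees are of finitely many \emph{kinds}, where the
kind of a node determines the letters between it and its parent, and the
kinds of its children. The kinds can be computed from an automaton for $H$.
For each kind $X$ take a private role name $\rho_X$. Let $\OO_0$ consist of
the following axioms:
\begin{itemize}
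\item $\exists\rho_X^-.\top\sqsubseteq\exists\rho_Y.\top$, if the nodes of
  kind $X$ have a child of kind $Y$;
\item $\rho_X\sqsubseteq a$ for each letter $a$ from the parent, and
  $\rho_X\sqsubseteq a^-$ for each letter $a$ to the parent;
\item $\rho_1\sqsubseteq r_0$ and $\rho_2\sqsubseteq r_0$, where $1$ and
  $2$ are kinds reserved for the two roots.
\end{itemize}
Finally, let
\[
  \OO_i=\OO_0\cup\{A\sqsubseteq\exists\rho_i.\top\}\quad(i=1,2),\qquad
  \OO_\vee=\OO_0\cup\{A\sqsubseteq\exists\rho_1.\top\sqcup\exists\rho_2.\top\}.
\]
Everything is in OWL2~QL, except for the last union.

\begin{theorem}\label{thm:lite}
If $T$ does not halt, then $\OO_\vee$ is convex, tractable and compilable.
If $T$ halts, then $\OO_\vee$ is not convex and $\Sub(\OO_\vee)$ is
$\coNP$-hard. In particular, convexity is $\Pi^0_1$-complete for
vocabularies with private roles that consist of an OWL2~QL ontology and one
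axiom with a union.
\end{theorem}

\begin{proof}
Let $\Phi_i$ be the set of simple shared concepts true at the root of
$\U_i$. In a model of $\OO_0$, every $\rho_i$-successor is the image of
that root under a homomorphism, so it satisfies $\Phi_i$. Conversely, if we
attach to each $A$-node of $\I_C$ a copy of some $\U_i$ through $\rho_i$,
and interpret the private roles along the tree edges, we obtain a model of
$\OO_\vee$. It is a model of $\OO_i$ if the same $i$ is always chosen.

Suppose that $T$ does not halt. In a deterministic tree, a concept built
from letters holds iff each of its branches labels a path. So
$\Phi_1\in\PT$, and $\Phi_1\subseteq\Phi_2$ by Lemma~\ref{lem:trees}.
Therefore Lemma~\ref{lem:basic} applies with $\Phi_1$ to both $\OO_\vee$
and $\OO_1$. Thus $\OO_\vee$ is convex and tractable, and $\OO_1$ is a
compilation of it.

Suppose that $T$ halts. Choose $z_1\in L_1\setminus L_2$ and $z_2=\#$, and
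let $D_i=\exists r_0z_i.\top$. Then
$\OO_\vee\models A\sqsubseteq D_1\sqcup D_2$. An $A$-node to which only
$\U_i$ is attached satisfies $D_i$ but not $D_{3-i}$, so convexity fails.
Hardness follows as in \cite{BIPSS}. Given a CNF formula, regard its
variables $p$ as fresh role names. Let $C$ be the conjunction of all
$\exists p.A$. Translate each clause into the conjunction of
$\exists p.D_2$ for its literals $p$ and $\exists p.D_1$ for its literals
$\neg p$, and let $D$ be the union of these translations. A satisfying
assignment yields a countermodel of $C\sqsubseteq D$, by attaching $\U_1$
for true variables and $\U_2$ for false ones. Conversely, in a
countermodel, make $p$ true iff a chosen witness of $\exists p.A$ satisfies
$D_1$. This assignment satisfies all clauses.
\end{proof}

\begin{corollary}\label{cor:update}
For OWL2~QL vocabularies with private roles, it is undecidable whether
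adding one OWL2~QL axiom changes the set of entailed queries.
\end{corollary}

\begin{proof}
Compare $\OO_2$ with $\OO_1\cup\OO_2$. If $T$ halts, then only the latter
entails $A\sqsubseteq D_1$. Otherwise $\Phi_1\subseteq\Phi_2$, and
Lemma~\ref{lem:basic} applies to both with $\Phi_2$; for $\OO_1\cup\OO_2$,
attach both trees.
\end{proof}

\section{Sharing the Whole Signature}\label{sec:full}

In the previous section the policies could not mention the roles that
generate the trees. Now we let them use every symbol, on both sides of a
query. The new construction also produces convex vocabularies that are not
equivalent to any Horn ontology, as needed in Section~\ref{sec:limits}.

\subsection{Hiding concept names}

\begin{definition}
A \emph{scheme} $\Sc$ consists of role inclusions and of axioms
$X\sqsubseteq E$, where $X$ is a concept name and $E$ is built with
$\sqcap$ and $\sqcup$ from concept names $Y$ and concepts $\exists R.Y$.
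Its concept names are called \emph{states}, and one of them, $X_0$, is the
\emph{start}. A concept is \emph{pure} if it is built from $\top$, $\sqcap$
and $\exists r$, for role names $r$ of $\Sc$. A pure concept $D$ is
\emph{forced} if $\Sc\models X_0\sqsubseteq D$. A \emph{least model} is a
model of $\Sc$ with an element of $X_0$ at which all true pure concepts are
forced.
\end{definition}

A scheme without $\sqcup$ has a least model, namely the tree obtained by
unfolding its axioms.

Lutz and Wolter \cite{LW} replace concept names with concepts that positive
queries can neither observe nor impose. With inverse roles their idea takes
a simple form. For each state $X$ take a fresh role name $h_X$. Let
$\OO(\Sc)$ be obtained from $\Sc\cup\{A\sqsubseteq\exists r_0.X_0\}$, where
$A$ and $r_0$ are fresh, by replacing each state $X$ with
$\forall h_X^-.\bot$. This is an \ALCHI\ ontology of depth two, which we
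regard as fully shared.

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item For pure $D_1,\dots,D_n$, we have
  $\OO(\Sc)\models A\sqsubseteq\bigsqcup_i\exists r_0.D_i$ iff
  $\Sc\models X_0\sqsubseteq\bigsqcup_i D_i$.
\item If $\Sc$ has a least model and $\Phi$ is its set of forced concepts,
  then $\OO(\Sc)$ is convex and $\Sub(\OO(\Sc))\in\PT^{\Phi}$.
\item If, in addition, a scheme $\Sc'$ without $\sqcup$ has the same role
  names, role inclusions and forced concepts, then $\OO(\Sc)$ is
  compilable.
\end{enumerate}
\end{lemma}

\begin{proof}
A model of $\OO(\Sc)$ becomes a model of $\Sc$ by interpreting each $X$ as
$\forall h_X^-.\bot$. This proves the ``if'' part of~1.

Conversely, let $\N$ be a model of $\Sc$ and $x_0\in X_0^{\N}$. Let $\J$ be
the disjoint union of $\I_C$, of $\N$ without its concept names, and of one
more element $\star$. Add an $r_0$-edge from each $A$-node of $\I_C$ to
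$x_0$. For each state $X$, add an $h_X$-edge from $\star$ to each element
outside $X^{\N}$, including $\star$. Then $\forall h_X^-.\bot$ holds
exactly on $X^{\N}$, so $\J$ is a model of $\OO(\Sc)$. No other element has
an edge to $\star$. Thus the simple concepts true at $x_0$ in $\J$ are the
pure concepts true at $x_0$ in $\N$.

With $C=A$ this proves the ``only if'' part of~1. With a least model $\N$
it gives condition (b) of Lemma~\ref{lem:basic}, and 2 follows. For~3,
consider the Horn ontology $\Sc'\cup\{A\sqsubseteq\exists r_0.X_0\}$ with
private states. Lemma~\ref{lem:basic} applies to it with the same $\Phi$,
by attaching a least model of $\Sc'$.
\end{proof}

\subsection{Embedding a scheme into one with a least model}\label{sec:embed}

Fix a scheme $\Sc_0$ with start $Y_0$. Its states and role names are called
\emph{old}. Let $\Gamma$ be a set of old role names, none of which is a
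sub-role of any other role. Let $e\in\Gamma$, let $W\subseteq\Gamma^*e$ be
a nonempty regular language, and let
\[
  F=\{w\in W \mid \Sc_0 \text{ forces } \exists w.\top\}.
\]

\begin{theorem}\label{thm:embed}
One can compute a scheme $\Sc$, and a polynomial-time map $\pi$ from $W$ to
words of role names, such that:
\begin{enumerate}
\item $\Sc$ has a least model, and its set of forced concepts is in $\PT^F$;
\item $\Sc$ forces $\exists\pi(w).\top$ iff $w\in F$;
\item if $F$ is regular, then some scheme without $\sqcup$ has the same
  role names, role inclusions and forced concepts as $\Sc$.
\end{enumerate}
\end{theorem}

In general $\Sc_0$ has no least model, because different words need
different countermodels. So we make a policy \emph{announce} its word $w$,
by descending to a site reserved for $w$. There a model may either attach a
model of $\Sc_0$, or \emph{concede}, by letting the policy read $w$ on the
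way back up. Each site also has a \emph{filter}, which satisfies whatever
these options satisfy, except the concepts that contain $w$. Then only one
word matters at each site, and a best option exists.

The concession and the filter both have to read $w$ off the same branch,
and neither may profit from the edges of the other. We achieve this by
inserting a fixed word $\kappa$ before each letter. While $\kappa$ is read,
they take turns on the branch: when one is on it, the other waits on a side
path.

\subsubsection*{The construction}

Take new role names $c_1,\dots,c_6,\iota,\tau$ and $m$ (the last one is
needed only in Section~\ref{sec:undec}), with the inclusions
\[
  c_6\sqsubseteq c_1^-,\qquad c_5\sqsubseteq c_2^-,\qquad
  c_4\sqsubseteq c_3^-,\qquad \tau\sqsubseteq\iota^- .
\]
Let $\kappa=c_1c_2\cdots c_6$. For $w=\gamma_1\cdots\gamma_n\in W$, let
$\tilde w=\tau\,\kappa\gamma_1\,\kappa\gamma_2\cdots\kappa\gamma_n$.

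To \emph{link $x$ to $y$ by $(P\mid P')$} means to add an edge $\rho(x,y)$,
where $\rho$ is a new role name with inclusions $\rho\sqsubseteq r$ for
$r\in P$ and $\rho\sqsubseteq r^-$ for $r\in P'$. So the roles in $P$ lead
from $x$ to $y$, and those in $P'$ lead back. Links of the same kind use
the same name, so finitely many names suffice. All structures are tacitly
closed under the role inclusions.

The \emph{skeleton} is the tree made of the following parts.
\begin{description}
\item[Sinks.] A sink now has, for every role name $r$ of $\Sc$, an $r$-edge
  to a child that is a sink. It satisfies all pure concepts. A node
  \emph{has an $r$-sink} if it has such a child for $r$.
\item[Detours.] A detour at $x$ consists of three nodes $x^1,x^2,x^3$ with
  edges $c_6(x^1,x)$, $c_5(x^2,x^1)$ and $c_4(x^3,x^2)$. Its edges form the
  $\kappa$-path $x,x^1,x^2,x^3,x^2,x^1,x$.
\item[Trunk.] Let $\$$ be a new symbol. The trunk nodes are the nonempty
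  suffixes of the words $\$w$ with $w\in W$. The root is $e$, and the node
  $\$w$ is the \emph{site} of $w$. A trunk node $z$ with first symbol
  $\gamma$ is linked to each trunk node $\gamma'z$ by
  $(\emptyset\mid\gamma,c_3)$, using a role name $d_{\gamma,\gamma'}$. Each
  trunk node has a detour and a $c_5$-sink.
\item[Filters.] A trunk node $v$ with first symbol $\gamma\in\Gamma$
  carries a side path $v',v'',v'''$, and a site $v$ carries a side path
  $v',v''$. They are linked as follows:
  \[
  \begin{array}{c|cc|cc}
   & \multicolumn{2}{c|}{v\text{ is not a site}} & \multicolumn{2}{c}{v\text{ is a site}}\\
   & \text{link} & \text{guards} & \text{link} & \text{guards}\\ \hline
   v'\text{ to }v & (c_2\mid c_4) & c_2,c_5 & (c_2\mid\iota) & c_2,\tau\\
   v''\text{ to }v' & (c_1\mid c_5) & c_1,c_6 & (c_1\mid\tau) & c_1\\
   v'''\text{ to }v'' & (P\mid c_6) & \gamma & &
  \end{array}
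  \]
  Here $P$ is the set of old role names that are sub-roles of $\gamma$,
  except that $P=\emptyset$ if $v$ is the root. The guards belong to the
  first node of the row. Each filter node has an $r$-sink for every role
  name $r$ of $\Sc$ that is not a sub-role of one of its guards.
\end{description}

Since $W$ is regular, the nodes of the skeleton are of finitely many kinds.
The scheme $\Sc$ has a state for each kind, with the kind of the root as
start $X_0$, and an axiom $X\sqsubseteq\exists R.Y$ for each child. It also
contains $\Sc_0$, and axioms that give each element of an old state a
detour and an $r$-sink for every $r$ in
\[
  \Theta=\{c_3,c_4,c_5,\iota\}\cup\{d_{\gamma,\gamma'}\mid
  \gamma\in\Gamma,\ \gamma'\in\Gamma\cup\{\$\}\}.
\]
Finally, with new states $Z$ and $Z'$, it contains
$Z'\sqsubseteq\exists\tau.Y_0$ and
\begin{equation}\label{eq:choice}
  X\sqsubseteq\exists\tau^-.Z\ \sqcup\ \exists\iota.Z'
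  \qquad\text{for each kind $X$ of sites.}
\end{equation}

When $w=\gamma_1\cdots\gamma_n\in W$ is fixed, we write $v_0$ for its site
and $v_i$ for the trunk node $\gamma_i\cdots\gamma_n$. Thus $v_{i-1}$ has a
$\gamma_i$-edge and a $c_3$-edge to $v_i$. We define
\[
  \delta(w)=d_{\gamma_n,\gamma_{n-1}}\cdots d_{\gamma_2,\gamma_1}d_{\gamma_1,\$},
  \qquad \pi(w)=\delta(w)\,\iota\,\tilde w .
\]

The candidate least model $\N$ extends the skeleton with a node $o_w$ for
each $w\in W$.
\begin{itemize}
\item If $w\in F$, add the edge $\tau(o_w,v_0)$, and hence
  $\iota(v_0,o_w)$. This is the concession.
\item If $w\notin F$, take a fresh model of $\Sc_0$ with an element $t_w$
  of $Y_0$ at which no $w$-path starts. Add $\iota(v_0,o_w)$ and
  $\tau(o_w,t_w)$. Give each element of that model a detour and sinks for
  $\Theta$.
\end{itemize}
With the evident states, $\N$ is a model of $\Sc$. Let $\N^\circ$ be its
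restriction to the skeleton and the nodes $o_w$ with $w\in F$. Trunk nodes
and elements of the attached models of $\Sc_0$ are called \emph{hubs}. An
inspection of the links and the role inclusions shows the following facts
about $\N$.
\begin{enumerate}
\item[(F1)] An edge leaving a hub is the $c_1$-edge into its detour, or has
  a role in $\Theta$, or has an old role and leads to a hub. The only old
  edge leaving $v_{i-1}$ is the $\gamma_i$-edge to $v_i$, and none leaves
  the root. The only edge leaving $o_w$ is its $\tau$-edge to a hub.
\item[(F2)] A trunk, detour or filter node without an $r$-sink has at most
  one $r$-successor. The only exception is that the site of $w$ has the two
  $\iota$-successors $v_0'$ and $o_w$.
\end{enumerate}

\subsubsection*{Correctness}

A pure concept $D$ \emph{spells} a word $z$ if a $z$-path starts at the
root of $\I_D$. This can be tested in polynomial time, and it implies that
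a $z$-path starts at every instance of $D$.

\begin{lemma}\label{lem:filter}
Let $w\in W$. In $\N$, no $\tilde w$-path starts at $v_0'$. Every pure
concept that holds at $o_w$ and does not spell $\tilde w$ holds at $v_0'$.
\end{lemma}

\begin{proof}
Write $\tilde w=a_1\cdots a_\ell$. Reading it from $v_0'$ gives the walk
\[
 v_0'\xrightarrow{\tau}v_0''\xrightarrow{c_1}v_0'\xrightarrow{c_2}v_0
 \xrightarrow{c_3}v_1\xrightarrow{c_4}v_1'\xrightarrow{c_5}v_1''
 \xrightarrow{c_6}v_1'''\xrightarrow{\gamma_1}v_1''\xrightarrow{c_1}v_1'
 \xrightarrow{c_2}v_1\cdots
\]
Each step uses a guard, or uses $c_3$ or $c_4$ at a trunk node. So by (F2)
there is no other walk. Call its nodes $f_0,\dots,f_{\ell-1}$. The last one
is $v_n'''$, which has no $e$-successor because $v_n$ is the root. This
proves the first claim.

By (F1), the letter $a_{j+1}$ determines the sort of the nodes reached from
$o_w$ by $a_1\cdots a_j$. The next table shows this sort, where $x$ is a
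hub. It also lists all role names that can leave such a node and are not
sub-roles of $a_{j+1}$, and the sort of $f_j$, where $v$ is a trunk node.
\[
\begin{array}{c|c|l|c}
a_{j+1} & \text{node} & \text{other outgoing roles} & f_j\\ \hline
\tau & o_w & \text{none} & v'\\
c_1 & x & \text{old roles},\ \Theta & v''\\
c_2 & x^1 & c_6 & v'\\
c_3 & x^2 & c_5 & v\\
c_4 & x^3 & \text{none} & v\\
c_5 & x^2 & c_3 & v'\\
c_6 & x^1 & c_2 & v''\\
\gamma_i & x & c_1,\ \Theta,\ \text{old roles that are not sub-roles of }\gamma_i & v_i'''
\end{array}
\]
In every row, $f_j$ has a sink for each role in the third column.

Let $D$ hold at $o_w$ and not spell $\tilde w$. Fix a homomorphism $h$ from
$\I_D$ to $\N$ that maps the root to $o_w$. For a node $y$ of $\I_D$, let
$D_y$ be the subconcept at $y$. We claim that $D_y$ holds at $f_j$ whenever
an $a_1\cdots a_j$-path leads from the root of $\I_D$ to $y$. Note that
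$j<\ell$ in this case.

The proof is by induction on the size of $D_y$. Let $\exists r.D_{y'}$ be a
conjunct of $D_y$, so that an $r$-edge leaves $h(y)$. If $r$ is not a
sub-role of $a_{j+1}$, then $f_j$ has an $r$-sink by the table. Otherwise
an $a_1\cdots a_{j+1}$-path leads to $y'$. Hence $j+1<\ell$, and $D_{y'}$
holds at $f_{j+1}$ by induction. Since $r$ leaves $o_w$, a hub or a detour
node, it equals $a_{j+1}$ or is an old sub-role of $a_{j+1}=\gamma_i$. In
both cases there is an $r$-edge from $f_j$ to $f_{j+1}$, in the second one
by the choice of $P$. This proves the claim, and the case $j=0$ gives the
lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
A pure concept that holds at a skeleton node in $\N$ holds there in
$\N^\circ$.
\end{lemma}

\begin{proof}
By induction on the size of the concept. The only case that needs attention
is a concept $\exists\iota.D$ at the site of $w$, with witness $o_w$. If
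$D$ does not spell $\tilde w$, then $v_0'$ is another witness by
Lemma~\ref{lem:filter}, and the induction hypothesis applies to it. If $D$
spells $\tilde w$, then a $\tilde w$-path starts at $o_w$. For $w\notin F$
this would give a $w$-path from $t_w$, because a $\kappa$-path from a hub
returns to that hub. So $w\in F$, and $o_w$ belongs to $\N^\circ$. By (F1),
$D$ is a conjunction of concepts $\exists\tau.D'$ with $D'$ true at $v_0$,
and the induction hypothesis applies to each $D'$.
\end{proof}

\begin{lemma}\label{lem:lower}
Every pure concept that holds at the root of $\N^\circ$ is forced by $\Sc$.
\end{lemma}

\begin{proof}
Take a model $\I$ of $\Sc$ and an element of $X_0^{\I}$. There is a
homomorphism $g$ from the skeleton to $\I$ that preserves states and maps
the root to this element. We show by induction that a pure concept true at
a skeleton node $x$ in $\N^\circ$ is true at $g(x)$. Again only
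$\exists\iota.D$ with witness $o_w$ needs attention. Here $w\in F$, and $D$
is a conjunction of concepts $\exists\tau.D'$ with $D'$ true at $v_0$.

Suppose that $g(v_0)$ satisfies the first disjunct of \eqref{eq:choice}.
Then it has a $\tau$-predecessor, which is also an $\iota$-successor. That
element satisfies $D$, since each $D'$ holds at $g(v_0)$ by induction.

Otherwise an $\iota\tau$-path leads from $g(v_0)$ to some
$t_0\in Y_0^{\I}$. The elements of $\I$ that belong to old states form a
model of $\Sc_0$. Since $w\in F$, they contain a $w$-path $t_0,\dots,t_n$.
Relate each $v_i$ to $t_i$, the detour of $v_i$ to a detour of $t_i$, and
every node of $\N^\circ$ to every element of $\I$ in the sink state. This
relation is a simulation: if $x$ is related to $y$, then each $r$-successor
of $x$ is related to some $r$-successor of $y$. For the pairs $(v_i,t_i)$
this follows from (F1), because $t_i$ has sinks for $\Theta$. For the other
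pairs it is immediate. Simulations preserve pure concepts. So $t_0$
satisfies each $D'$, and $g(v_0)$ satisfies $\exists\iota.D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $\N$ is a least model, and
the forced concepts are those true at the root of $\N^\circ$.

We evaluate a pure concept in $\N^\circ$ top-down, one conjunct at a time.
Consider $\exists r.D$ at a node $x$. If $x$ has an $r$-sink, the answer is
positive. If $x$ is the site of $w$ and $r=\iota$, then
Lemma~\ref{lem:filter} (with Lemma~\ref{lem:upper}) tells which successor
to try. If $D$ does not spell $\tilde w$, continue at $v_0'$. If it does,
ask the oracle whether $w\in F$, and continue at $o_w$ or fail accordingly.
In all other cases there is at most one successor, by (F1) and (F2). So
each subconcept is evaluated at a single node, whose name has linear
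length. This proves~1.

The word $\delta(w)$ leads from the root to the site of $w$, and nowhere
else. No $\tilde w$-path starts at $v_0'$. If $w\in F$, then one starts at
$o_w$ and climbs the trunk, taking each detour. This proves~2.

If $F$ is regular, then the tree $\N^\circ$ has finitely many kinds of
nodes. Hence it is the unfolding of a scheme without $\sqcup$, which
proves~3.
\end{proof}

\subsection{Encoding computations}

From now on, a \emph{machine} is an alternating Turing machine that reads
nonempty binary words and comes with a linear space bound and a polynomial
time bound. We encode it by using the length of a word as a ruler, which
compares positions at a fixed distance. This technique comes from lower
bounds for tree patterns under XML schemas \cite{NS,BMS}.

A machine $M$ can be effectively turned into an alternating \emph{queue
automaton}. On input $b=b_1\cdots b_n$, its queue initially holds $b$, with
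a dot on the first symbol. In a non-halting state it removes the front
symbol and takes one of a nonempty set of transitions, which depends on the
state and on that symbol. The transition changes the state and appends one
symbol. Indeed, over a larger alphabet the tape has $n$ cells, and a few
rotations of the queue simulate one step. Markers on separate tracks can
count the rotations and delay the verdict. So we may assume that all
computation paths halt after exactly $t(n)\geq 1$ steps, for a known
polynomial $t$. We identify the queue alphabet with
$\Lambda=\{2,4,\dots,k-2\}$, where $k$ is even.

Let $\Gamma=\{u,s,e,p,0,1\}$, and let $W$ be the regular set of all words
\[
  w(j,b)=u^{2j}\,y(b),\qquad
  y(b)=s\,p^{k-2}b_1\,p^{k-1}b_2\cdots p^{k-1}b_n\,e \qquad (j\geq 0).
\]

\begin{lemma}\label{lem:game}
From $M$ one can compute a scheme $\Sc_0$, in which no member of $\Gamma$
is a sub-role of another role, such that $\exists w(j,b).\top$ is forced
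iff $M$ accepts $b$ and $2j\geq k(n+t(n))$, where $n=|b|$.
\end{lemma}

\begin{proof}
We describe a family of trees, called \emph{runs}. Each child is linked to
its parent by $(u\mid S\cup\{u\})$, for some $S\subseteq\Gamma$. So $u$
leads in both directions, and the letters of $S$ lead downwards. Unless
stated otherwise, $S=\{p,0,1\}$. Branches are divided into \emph{blocks} of
$k$ edges, whose positions $0,\dots,k-1$ are called \emph{slots}. A block
\emph{writes} $\lambda\in\Lambda$ if it additionally has $s$ in slot
$\lambda$. It \emph{claims} $\lambda$ if it additionally has $e$ in all the
slots of $\Lambda\setminus\{\lambda\}$.
\begin{itemize}
\item An \emph{input block} for a bit writes that bit, and lacks the other
  bit in slot $k-1$. The root has one input block for each bit. These two
  blocks write the dotted bit, and also have $s$ in slot $0$.
\item Each input block is followed by two more input blocks, one for each
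  bit, and by a third branch. The run chooses whether this branch is a
  \emph{challenge}, which is a single edge that additionally has $e$, or a
  computation from the initial state.
\item A computation from a non-halting state chooses some
  $\lambda\in\Lambda$. It branches over all transitions for $\lambda$ if
  the state is existential, and chooses one if the state is universal. Each
  transition taken yields a block that claims $\lambda$ and writes the
  appended symbol, followed by a computation from the new state.
\item A computation from the rejecting state is empty. A computation from
  the accepting state is an infinite sequence of blocks with $e$ in slot
  $0$. The first of them also has $s$ in slot $0$.
\end{itemize}
This description is finite-state. It translates into a scheme $\Sc_0$, with
$\sqcap$ for branching and $\sqcup$ for choice. Each run is a model of
$\Sc_0$, and each start element of a model is the homomorphic image of the
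root of a run. So it suffices to consider runs.

Fix $b$, and call a $y(b)$-path a \emph{match}. A match leads downwards,
from an $s$ to an $e$ in the same slot $n$ blocks later, and reads the bits
of $b$ in the preceding slot (modulo $k$). These bits are always available,
unless the match starts at the root. The word $u^{2j}$ leads from the root
to the nodes of even depth at most $2j$, and all matches start at even
depth. Hence $w(j,b)$ is forced iff each run has a match that starts at
depth at most $2j$. On the branch of input $b$, step $i$ of the computation
is block $n+i$, and the true front symbol at that step is the one written
in block $i$.

Consider a run that challenges all inputs other than $b$, computes on $b$,
and always claims the true front symbol. A match that ends in a challenge
must start at the root, so the challenged input would be $b$. A true claim
does not end a match either. So each match starts in the first block of an
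accepting state, at depth $k(n+t(n))$. If $M$ rejects $b$, then the
universal choices can be made so that the accepting state is never reached.
This proves the ``only if'' part.

Now let $M$ accept $b$, and take any run. If it challenges $b$, then a
match starts at the root. Otherwise follow its computation on $b$, and as
long as the claims are true, select the existential branches according to
an accepting strategy. A false claim at step $i\le t(n)$ has $e$ in the
slot written by block $i$, so a match starts in block $i$. If all claims
are true, then the accepting state is reached, and a match starts at depth
$k(n+t(n))$.
\end{proof}

Let $\Sc_M$ be the scheme that Theorem~\ref{thm:embed} yields for this
$\Sc_0$ and $W$, and let $\OO_M=\OO(\Sc_M)$.

\begin{proposition}\label{prop:OM}
The fully shared vocabulary $\OO_M$ is convex, and $\Sub(\OO_M)$ is
equivalent to the language $L(M)$ under polynomial-time Turing reductions.
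If $L(M)$ is finite, then $\OO_M$ is compilable.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:game}, $F$ and $L(M)$ reduce to each other, and $F$ is
regular if $L(M)$ is finite. Now apply Theorem~\ref{thm:embed} and
Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Undecidability of convexity}\label{sec:undec}

Let QBF denote the set of binary codes of true quantified Boolean formulas.
It is $\PS$-complete, and it is accepted by a machine.

\begin{theorem}\label{thm:full}
From a Turing machine $T$ one can compute a fully shared \ALCHI\ vocabulary
$\OO$ of depth two with the following properties. If $T$ does not halt,
then $\OO$ is convex, tractable and compilable. If $T$ halts, then $\OO$ is
not convex and $\Sub(\OO)$ is $\PS$-hard. In particular, convexity is
$\Pi^0_1$-complete for such vocabularies.
\end{theorem}

\begin{proof}
Let $M$ accept $b$ iff $b\in\mathrm{QBF}$ and $T$ halts within $|b|$ steps.
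Let $\Sc^+$ be $\Sc_M$ with a third disjunct $\exists m.Z$ in
\eqref{eq:choice}, and let $\OO=\OO(\Sc^+)$. The structure $\N$ is a model
of $\Sc^+$, too.

If $T$ does not halt, then $F=\emptyset$ and $\N^\circ$ is the skeleton,
which maps into every model of $\Sc^+$ at every start element. By
Lemma~\ref{lem:upper}, $\N$ is a least model of $\Sc^+$, and $\Sc^+$ forces
the same concepts as $\Sc_M$. The claim follows from
Theorem~\ref{thm:embed} and Lemma~\ref{lem:hide}.

If $T$ halts, then $L(M)$ differs from QBF on finitely many words, so $F$
is $\PS$-hard. For $w\in W$, consider the query
\[
  A\ \sqsubseteq\ \exists r_0\pi(w).\top\ \sqcup\ \exists r_0\delta(w)m.\top .
\]
By Lemma~\ref{lem:hide}.1 we may argue with the models of $\Sc^+$. If
$w\notin F$, then $\N$ refutes the query. If $w\in F$, then the query is
entailed. Indeed, at the site of $w$, each of the first two disjuncts of
\eqref{eq:choice} yields an $\iota\tilde w$-path, as in the proof of
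Lemma~\ref{lem:lower}, and the third one yields an $m$-edge. So
$\Sub(\OO)$ is $\PS$-hard.

Neither member of the union is entailed. The second one is refuted by $\N$.
The first one is refuted by the skeleton with an $m$-successor added at
each site, by Lemma~\ref{lem:filter}. Since $F\neq\emptyset$, convexity
fails.
\end{proof}

\section{On the Limits of Convexity}\label{sec:limits}

One might still hope that convexity is the only source of undecidability,
so that a vocabulary which has been proved convex could be classified and
compiled automatically. This is not the case.

We need one fact about Horn-\SRIQ. For a TBox and a satisfiable concept
name $A$, the universal model of an instance of $A$ is obtained by closing
under the role inclusions a tree with finitely many non-isomorphic
subtrees, whose edges carry sets of roles and whose nodes may carry loops
\cite{ORS}. The paths that imply a given role form a regular language
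\cite{HKS}. So a pushdown automaton that keeps the current branch on its
stack accepts the words $z$ for which $A\sqsubseteq\exists z.\top$ is
entailed. Hence, over any finite set of role names, these words form a
context-free language. For unsatisfiable $A$ this is trivial.

\begin{lemma}\label{lem:parikh}
If $\OO_M$ is compilable, then $\{n\mid 0^n\in L(M)\}$ is ultimately
periodic.
\end{lemma}

\begin{proof}
By the above fact, $\{z\mid\OO_M\models A\sqsubseteq\exists z.\top\}$ is
context-free. Intersect it with the regular set of all words
$r_0\,\delta(w_1)\,\iota\,\tilde w_2$, where $w_1=w(j,0^n)$ and
$w_2=w(j',0^{n'})$. Such a word has $2j$ letters of the form
$d_{\gamma,u}$ and $n$ letters of the form $d_{\gamma,0}$, as well as $2j'$
letters $u$ and $n'$ letters $0$. By Parikh's theorem \cite{Parikh}, the
tuples $(j,n,j',n')$ that occur in the intersection form a semilinear set.
Hence the set of all $n$ such that some $(j,n,j,n)$ occurs is ultimately
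periodic. By Lemma~\ref{lem:hide}.1, Theorem~\ref{thm:embed}.2 and
Lemma~\ref{lem:game}, this is the set in the statement.
\end{proof}

\begin{theorem}\label{thm:sigma}
For fully shared \ALCHI\ vocabularies of depth two:
\begin{enumerate}
\item compilability is $\Sigma^0_2$-complete, even for vocabularies that
  are convex and tractable;
\item if $\PT\neq\PS$, then tractability is $\Sigma^0_2$-complete, even for
  vocabularies that are convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership was noted in the preliminaries. It is $\Sigma^0_2$-complete to
decide whether an enumerator $E$ prints only finitely many distinct
elements \cite{Soare}. We reduce this problem to both properties.

(1) Let $M$ accept exactly the words $0^n$ such that $n=2^i$ and $E$ prints
a new element at step $i$. Then $L(M)\in\PT$, so $\OO_M$ is convex and
tractable by Proposition~\ref{prop:OM}. If $E$ prints finitely many
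elements, then $\OO_M$ is compilable by the same proposition. Otherwise it
is not, by Lemma~\ref{lem:parikh}, because an infinite set of powers of two
is not ultimately periodic.

(2) We use delayed diagonalization, as in \cite{Ladner}. Let
$P_1,P_2,\dots$ list the clocked deterministic polynomial-time Turing
machines. Consider the following process, for $i=1,2,\dots$ in turn. First
it waits until $E$ has printed $i$ distinct elements. Then it
\emph{searches} for a word $b$ on which $P_i$ disagrees with QBF, among the
words longer than the number of steps made before this search. Every search
succeeds, because $\PT\neq\PS$.

Call $n$ \emph{active} if the process is searching at its $n$-th step. The
length of each word found is active, since writing the word takes at least
that many steps. Let $M$ accept $b$ iff $b\in\mathrm{QBF}$ and $|b|$ is
active. This is a machine, as $n$ steps can be simulated in linear space
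and polynomial time. If $E$ prints finitely many elements, then $L(M)$ is
finite. Otherwise $L(M)$ differs from the language of each $P_i$. By
Proposition~\ref{prop:OM}, the convex vocabulary $\OO_M$ is tractable
exactly in the first case.
\end{proof}

Thus not even an oracle for the halting problem decides these properties.
In particular, they cannot be expressed by a Boolean combination of
conditions of the form ``there is a finite witness'', where witnesses are
effectively checkable. The next consequence follows by an argument that
goes back to Hartmanis \cite{Hartmanis}.

\begin{corollary}
No computable function bounds the size of a smallest compilation of a
compilable, fully shared \ALCHI\ vocabulary, even if the vocabulary is
convex and tractable.
\end{corollary}

\begin{proof}
A bound would leave a computable finite list of candidate TBoxes, up to the
renaming of auxiliary symbols. The correctness of a candidate is a
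$\Pi^0_1$ statement. So compilability would be $\Pi^0_1$ on the
vocabularies used for Theorem~\ref{thm:sigma}.1, a contradiction.
\end{proof}

\begin{remark}
By \cite{CKS}, each language in $\PS$ is accepted in alternating polynomial
time, and hence, after padding, by a machine. So by
Proposition~\ref{prop:OM} it is polynomial-time Turing equivalent to some
$\Sub(\OO_M)$. By Ladner's theorem \cite{Ladner}, if
$\PT\neq\mathsf{NP}$ then some convex, fully shared \ALCHI\ vocabulary is
neither tractable nor $\coNP$-hard.
\end{remark}

\subsection{Related decidability and undecidability results}\label{sec:related}

Later work on \PL\ enriches the policies, with negation \cite{BS21} or with
fixpoints and transitive closure \cite{BS22}. Cuenca Grau and Motik
\cite{GM} study import by query with shared roles. Their question is which
oracles make complete reasoning possible, rather than which ontologies make
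it efficient.

The closest results concern the data complexity of individual ontologies.
Lutz and Wolter \cite{LW} show that convexity, which they call
materializability, is necessary for tractability unless $\PT=\mathsf{NP}$.
They prove that tractability is undecidable for $\mathcal{ALCF}$, by using
functional roles to recognize grids in the data. Hernich, Lutz, Papacchini
and Wolter \cite{HLPW} prove decidability for $\mathcal{ALCHIQ}$ ontologies
of depth one, and leave the case of $\mathcal{ALC}$ at depth two open. Our
reductions need neither counting nor data: the left-hand side of the
non-convex query is a concept name. The proofs of Lemmas~\ref{lem:basic}
and~\ref{lem:hide} work for any ABox in place of $\I_C$. So
Theorem~\ref{thm:full} also shows that materializability for $\mathcal{EL}$
instance queries \cite[Definition~3.1]{LW} is undecidable for \ALCHI\ at
depth two. It does not settle the question of \cite{HLPW}, which is about
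conjunctive queries.

Bienvenu et al.\ \cite{BKKPRZ} exhibit a fixed OWL2~QL ontology for which
tree-shaped queries are $\mathsf{NP}$-hard. So hardness despite convexity
is not new in itself. For OWL2~QL, however, path queries are in
$\mathsf{LOGCFL}$, whereas for the convex vocabularies $\OO_M$ they can be
$\PS$-hard.

Corollary~\ref{cor:update} is a statement about inseparability. With
respect to conjunctive queries, inseparability is undecidable for
$\mathcal{ALC}$ \cite{BLRWZ}, but decidable for Horn logics with inverse
roles and role inclusions \cite{BKRWZ,JLMS}. The difference is that a
conjunctive query can state that an edge returns to the node just left,
while a policy cannot.

\section{Conclusions}\label{sec:concl}

When only concept names are shared, a vocabulary can be tested for
convexity before it is imported. We have shown that this becomes impossible
with shared roles. One union on top of OWL2~QL suffices if some roles are
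private, and \ALCHI\ at depth two suffices if none is. For convex \ALCHI\
vocabularies, compilability lies even higher in the arithmetical hierarchy,
and so does tractability unless $\PT=\PS$.

Consequently, in these two settings, every effective admission test that
accepts only convex vocabularies must reject some that are convex,
tractable and equivalent to a Horn ontology on all policies. Sufficient
conditions, like those adopted in \cite{BIPSS}, cannot be replaced by exact
ones.

Our constructions rely on role inclusions with inverse roles, and on
policies without them. They leave open whether transitive roles cause the
same effects in vocabularies without inverse roles, and whether convexity
is decidable for fully shared \ALCHI\ vocabularies of depth one.

\begin{thebibliography}{99}

\bibitem{BKKPRZ} M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~V. Podolskii,
V.~Ryzhikov, and M.~Zakharyaschev. The complexity of ontology-based data
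access with OWL~2~QL and bounded treewidth queries. In \emph{PODS}, 2017.

\bibitem{BMS} H.~Bj\"orklund, W.~Martens, and T.~Schwentick. Validity of
tree pattern queries with respect to schema information. In \emph{MFCS},
2013.

\bibitem{BIPSS} P.~A. Bonatti, L.~Ioffredo, I.~M. Petrova, L.~Sauro, and
I.~R. Siahaan. Real-time reasoning in OWL2 for GDPR compliance.
\emph{Artif. Intell.}, 289, 2020.

\bibitem{BS21} P.~A. Bonatti and L.~Sauro. Tractable compliance checking
with negation. In \emph{Description Logics}, CEUR 2954, 2021.

\bibitem{BS22} P.~A. Bonatti and L.~Sauro. Sticky policies in OWL2:
extending PL with fixpoints and transitive closure. In \emph{KR}, 2022.

\bibitem{BKRWZ} E.~Botoeva, R.~Kontchakov, V.~Ryzhikov, F.~Wolter, and
M.~Zakharyaschev. Games for query inseparability of description logic
knowledge bases. \emph{Artif. Intell.}, 234, 2016.

\bibitem{BLRWZ} E.~Botoeva, C.~Lutz, V.~Ryzhikov, F.~Wolter, and
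M.~Zakharyaschev. Query inseparability for ALC ontologies. \emph{Artif.
Intell.}, 272, 2019.

\bibitem{CKS} A.~K. Chandra, D.~Kozen, and L.~J. Stockmeyer. Alternation.
\emph{J. ACM}, 28(1), 1981.

\bibitem{GM} B.~Cuenca Grau and B.~Motik. Reasoning over ontologies with
hidden content: the import-by-query approach. \emph{J. Artif. Intell.
Res.}, 45, 2012.

\bibitem{Friedman} E.~P. Friedman. The inclusion problem for simple
languages. \emph{Theor. Comput. Sci.}, 1(4), 1976.

\bibitem{Hartmanis} J.~Hartmanis. On the succinctness of different
representations of languages. \emph{SIAM J. Comput.}, 9(1), 1980.

\bibitem{HLPW} A.~Hernich, C.~Lutz, F.~Papacchini, and F.~Wolter.
Dichotomies in ontology-mediated querying with the guarded fragment. In
\emph{PODS}, 2017.

\bibitem{HKS} I.~Horrocks, O.~Kutz, and U.~Sattler. The even more
irresistible SROIQ. In \emph{KR}, 2006.

\bibitem{JLMS} J.~C. Jung, C.~Lutz, M.~Martel, and T.~Schneider.
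Conservative extensions in Horn description logics with inverse roles.
\emph{J. Artif. Intell. Res.}, 68, 2020.

\bibitem{Ladner} R.~E. Ladner. On the structure of polynomial time
reducibility. \emph{J. ACM}, 22(1), 1975.

\bibitem{LW} C.~Lutz and F.~Wolter. The data complexity of description
logic ontologies. \emph{Log. Methods Comput. Sci.}, 13(4), 2017.

\bibitem{NS} F.~Neven and T.~Schwentick. On the complexity of XPath
containment in the presence of disjunction, DTDs, and variables.
\emph{Log. Methods Comput. Sci.}, 2(3), 2006.

\bibitem{ORS} M.~Ortiz, S.~Rudolph, and M.~\v{S}imkus. Query answering in
the Horn fragments of the description logics SHOIQ and SROIQ. In
\emph{IJCAI}, 2011.

\bibitem{Parikh} R.~Parikh. On context-free languages. \emph{J. ACM},
13(4), 1966.

\bibitem{Soare} R.~I. Soare. \emph{Recursively Enumerable Sets and
Degrees}. Springer, 1987.

\end{thebibliography}
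\end{document}
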